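# The Marginal Value of a Demand Query in Combinatorial Auctions with Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** When $n$ players have monotone submodular utilities, value queries approximate the maximum social welfare within $1-1/e$ and, for large $n$, no better. Demand queries are known to break this barrier. We ask how many of them it takes. We prove that with polynomially many value queries and at most $\gamma n$ demand queries, where $\gamma n$ is an integer and $\gamma\le 1/10$, the best ratio of a randomized algorithm is
$$1-\frac1e+\Big(\frac3e-1\Big)\gamma\ \pm\ O\Big(\gamma^2+\frac1n\Big).$$
The algorithm runs in polynomial time and asks no player more than one demand query. The hardness result is unconditional, and holds even if each of $\gamma n$ players answers subexponentially many demand queries. We also show that a constant improvement over $1-1/e$ requires $\Omega(n)$ demand queries even when the utilities are identical, and that $O(n/\epsilon^3)$ demand queries yield a solution of the configuration LP whose expected value is at least $1-\epsilon$ times the optimal welfare.

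**Keywords** Combinatorial auctions · Submodular · Social welfare · Demand queries · Query complexity

## 1 Introduction

In a combinatorial auction, $m$ goods are divided among $n$ players, and player $i$ has utility $v_i(S)$ for the bundle $S$. The *allocation problem* asks for a partition $(S_1,\dots,S_n)$ that maximizes the social welfare $\sum_i v_i(S_i)$. We study it for monotone submodular utilities.

The auctioneer learns about the utilities through queries. A *value query* names a bundle and asks for its utility. A *demand query* names prices and asks for a most profitable bundle. A demand query is a much heavier request, since answering it can be **NP**-hard even for a player who knows his utility function explicitly.

Khot, Lipton, Markakis and Mehta [12] proved that beating $1-1/e$ is **NP**-hard, on instances where all players share one coverage function. They observed that their result, together with an algorithm of Feige and Vondrák [8], separates the two kinds of queries.

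The YES instances of their two-prover construction are in fact solved by a *single* demand query. At a small uniform price a player demands a minimum cover. This cover encodes a labeling that satisfies every constraint, and permuting the colors produces the bundles of all the other players. Is the barrier at $1-1/e$ always this fragile? If not, what does each demand query buy?

### 1.1 Previous Work

With value queries, a greedy algorithm achieves $1/2$ [14] and the continuous greedy algorithm achieves $1-1/e$ [2]. For a fixed number of players the optimal ratio is $1-(1-1/n)^n$, with the algorithm in [10] and the unconditional hardness in [15]. Vondrák [16] developed such hardness proofs into the symmetry gap method.

With polynomially many demand queries one can solve the configuration LP. Rounding it gives $1-1/e$ [5], then $1-1/e+\epsilon$ for a small fixed $\epsilon>0$ [8], and recently $0.64443$ [17]. Beating $1-1/(2e)$ requires exponential communication [6].

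Lower bounds tailored to demand queries appear in [1]. In contract design, there are instances on which a constant number of demand queries replace exponentially many value queries [7]. We know of no earlier work on the allocation problem in which value queries are plentiful and demand queries are rationed.

### 1.2 Our Results

Our main result is that, to first order and for large $n$, each demand query adds exactly $(3/e-1)/n\simeq 0.1036/n$ to the approximation ratio. Table 1 gives the two bounds (Theorems 7 and 11).

**Table 1** Ratios achievable with polynomially many value queries

| Demand queries | Algorithms | Unconditional hardness |
|---|---|---|
| None | $1-(1-1/n)^n$ [10] | $1-(1-1/n)^n$ [15] |
| $\gamma n$, with $\gamma\le\frac1{10}$ | $1-\frac1e+(\frac3e-1)\gamma-2\gamma^2$ | $1-\frac1e+(\frac3e-1)\gamma+\frac{\gamma^2}3+\frac2n$ |
| Polynomially many | $0.64443$ [17] | $1-\frac1{2e}$ [6] |

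The constant has a simple explanation. Suppose every player has utility $1$ in the optimum and $1-1/e$ in the solution found by value queries. A queried player rises to $1$, a gain of $1/e$. The goods he gives up are worth another $1/e$ to the others. But in the worst case the bundle he demands wipes out a $1/n$ fraction of every other player's utility, a total loss of $1-1/e$.

The main difficulty lies in the hardness result. Symmetry gap instances hide a structure from value queries, and a demand query can expose it. We build an instance with $n$ hidden coordinates in which every utility function depends on all the coordinates, yet demand queries to player $i$ expose only the $i$th.

Two further results show that $n$ is the right scale for counting demand queries. For identical utilities, as in [12], $\gamma n$ demand queries gain at most $O(\sqrt{\gamma\ln(1/\gamma)})$ when $\gamma$ is small and $n$ is large (Theorem 3). In the other direction, an algorithm that uses demand queries only to solve the configuration LP can manage with $O(n)$ of them, at an arbitrarily small constant loss (Theorem 12). We do not improve the ratio for an unrestricted number of demand queries.

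Section 2 fixes the model. Section 3 treats identical utilities and introduces the simulation argument in a simple form. Section 4 proves the main hardness result, Sect. 5 gives the algorithm, and Sect. 6 concerns the LP.

## 2 Model, Definitions and Notation

The players are $N=[n]$ and the goods are $M=[m]$. We write $v(j\mid S)=v(S\cup\{j\})-v(S)$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. Every utility function satisfies $v(\emptyset)=0$ and is monotone and submodular: $v(j\mid S)$ is nonnegative and nonincreasing in $S$. The optimal welfare is $OPT$.

A demand query to player $i$ at prices $p\ge0$ returns a set maximizing the *profit* $v_i(S)-p(S)$. Our algorithms allow any tie-breaking. In the hardness results, the oracle returns the first maximizer in a fixed public order that lists smaller sets first.

An algorithm has ratio $\alpha$ if its expected welfare is at least $\alpha\, OPT$ on every instance. Bounds on its queries must hold in every execution. We denote the budget by $q$, and put $\gamma=q/n$ and $\beta=1-\gamma$. In the hardness results $n$ is fixed and $m$ grows. By averaging, it suffices there to consider deterministic algorithms on a random instance.

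**Definition 1** Suppose the goods are split into classes of size $L$, indexed by a set $\Omega$. The *profile* $y[S]\in[0,1]^\Omega$ of a bundle $S$ lists the fraction of each class that $S$ contains. A continuously differentiable $\phi:[0,1]^\Omega\to\mathbb R$ is *smooth submodular* if $\phi(0)=0$ and each partial derivative is nonnegative and nonincreasing in every coordinate.

For such a $\phi$, the function $S\mapsto\phi(y[S])$ is monotone and submodular. We also use Hoeffding's inequality for sampling without replacement.

**Proposition 1** [11] *Let $X$ be a uniformly random $L$-subset of a finite set $Y$, and fix $S\subseteq Y$. Then $|S\cap X|/L$ differs from $|S|/|Y|$ by more than $\xi$ with probability at most $2e^{-2\xi^2L}$.*

## 3 A Hardness Result for Identical Utilities

We use a truncated variant of the functions of [15]. Fix $0<\epsilon<1/2$, and let $\ell=\ln(1/\epsilon)$ and $r=(\ell+1)/\epsilon$. Define
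$$g(y)=e^{-y}\ \text{ on }[0,\epsilon],\qquad g(y)=e^{-\epsilon}(1+\epsilon-y)\ \text{ on }[\epsilon,1].$$
The function $g$ is positive, decreasing and convex, and $1-y\le g(y)\le e^{-y}$.

Split $m=nL$ goods at random into $n$ classes of size $L$. For $J\subseteq[n]$ and $y=y[S]$, let
$$v^J(S)=\min\Big\{1-\epsilon,\ 1-\prod_{k\in J}g(y_k)\prod_{k\notin J}e^{-y_k}\Big\}.$$
Every player has the utility $v=v^{[n]}$. It is monotone and submodular, since truncation preserves these properties. Each class has utility $1-\epsilon$, so $OPT=(1-\epsilon)n$.

Call class $k$ *heavy* for $S$ if $y_k>\epsilon$. The function $v^J$ is determined by the classes in $J$. Moreover $v^J(S)\le v(S)$, with equality if $|S|\ge\ell L$ or if $J$ contains all the heavy classes of $S$.

**Lemma 2** *Suppose $r\gamma\le1/2$ and $n\ge4\ell/\epsilon$. A deterministic algorithm that makes $2^{o(m)}$ queries, at most $q$ of them demand queries, obtains welfare at most $(1-1/e+r\gamma)n$ with probability $1-o(1)$.*

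*Proof* The answer $S$ to a demand query has at most $\lceil\ell L\rceil$ goods, since otherwise one could be dropped at no loss. So it has at most $r$ heavy classes. If $J$ contains them, then $S$ is also the answer for $v^J$, because $v^J\le v$ with equality at $S$.

A *guess* is a chain $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_q\subseteq[n]$ with $|J_q|\le rq$. Each guess defines a simulated run, in which the $t$th demand query and the value queries that follow it are answered using $v^{J_t}$. The initial value queries use $v^{J_0}$, and the run is stopped if it exceeds its query bounds.

Fix a guess, and let $S$ be a value query or an output bundle of its run, with $|S|<\ell L$. This set is determined by the classes in the current $J_t$. Given these classes, for $k\notin J_t$ the mean of $y[S]_k$ is at most $2\ell/n\le\epsilon/2$. The number of guesses does not depend on $m$. So by Proposition 1, with probability $1-o(1)$ no such $S$, for any guess, has a heavy class outside the current $J_t$.

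Assume this event. Take the guess in which $J_t$ consists of the heavy classes of the first $t$ demand answers in the real run. By induction on the queries, its simulated run is the real run. With $J$ the final set, each output bundle satisfies
$$v(S_i)=v^J(S_i)\le 1-e^{-|S_i|/L}+\sum_{k\in J}y[S_i]_k .$$
By concavity, the sum over $i$ is at most $(1-1/e)n+|J|$. □

Taking $\epsilon=\sqrt{\gamma\ln(1/\gamma)}$, we obtain:

**Theorem 3** *Let $\gamma>0$ be sufficiently small, and let $n$ be sufficiently large in terms of $\gamma$. An algorithm that makes $2^{o(m)}$ queries, at most $\gamma n$ of them demand queries, has ratio at most $1-1/e+O(\sqrt{\gamma\ln(1/\gamma)})$, even when all players have the same utility function.*

## 4 A Hardness of $1-1/e+(3/e-1)\gamma+O(\gamma^2+1/n)$

Let $n\ge2$. The classes are now indexed by the grid $\Omega=[n]^n$. For $y\in\mathbb R^\Omega$ we use the following notation.

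- $y^{l\to a}(\omega)$ is the value of $y$ at $\omega$ with its $l$th coordinate replaced by $a$.
- $E_ly=\operatorname{avg}_a y^{l\to a}$ averages out coordinate $l$, and $E_J=\prod_{l\in J}E_l$.
- $\|y\|^2=\operatorname{avg}_\omega y(\omega)^2$ and $d_l(y)=\|y-E_ly\|$.

Player $i$ wants to hit the lines of the grid in direction $i$:
$$\psi_i(y)=\operatorname{avg}_\omega\Big[1-\prod_{a=1}^n\big(1-y^{i\to a}(\omega)\big)\Big].$$
This polynomial is smooth submodular, and it is invariant under permuting the values of any one coordinate. For $l\ne i$, each line in direction $i$ lies in a single slice $\omega_l=a$. Hence
$$\psi_i(y)=\operatorname{avg}_a\psi_i(y^{l\to a})\qquad(l\ne i).\tag{1}$$

If player $i$ receives the points with $\sum_l\omega_l\equiv i\pmod n$, then everyone has utility $1$. This allocation uses all the coordinates. We first bound the allocations that use only $\gamma n$ of them. Put
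$$H(\gamma)=\gamma+\beta^2\big(1-e^{-1/\beta}\big).$$

**Lemma 4** *Let $A\subseteq N$ with $|A|=\gamma n$ and $\gamma\le2/5$. Suppose $y_1,\dots,y_n\in[0,1]^\Omega$ depend only on the coordinates in $A$, and $\sum_iy_i\le1$. Then $\sum_i\psi_i(y_i)\le nH(\gamma)+1$.*

*Proof* Let $T=1/\beta$, $C=\beta(1-e^{-T})$ and $u(t)=\beta e^{-T}(e^{Tt}-1)$. Note that $\beta(1-e^{-T(1-t)})=C-u(t)$.

For $k\notin A$, the function $y_k$ is constant in direction $k$. Since $(1-t)^n\ge e^{-nt}(1-nt^2)\ge e^{-nt}-1/n$, we get $\psi_k(y_k)\le\operatorname{avg}(1-e^{-ny_k})+1/n$. By concavity,
$$\sum_{k\notin A}\psi_k(y_k)\le 1+nC-n\operatorname{avg}u\Big(\sum_{i\in A}y_i\Big)\le1+nC-\sum_{i\in A}n\operatorname{avg}u(y_i).$$
The last step holds because $u$ is convex and $u(0)=0$.

As $H(\gamma)=C+\gamma(1-C)$, it remains to show that $\psi_i(y_i)-n\operatorname{avg}u(y_i)\le1-C$ for $i\in A$. Considering each line in direction $i$ separately, it suffices to prove
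$$\prod_a(1-t_a)+\sum_au(t_a)\ge C\qquad\text{for all }t\in[0,1]^n.\tag{2}$$

Since $1\le T\le5/3$, we have $e^T\le1+T+T^2$, which is equivalent to $C\le(1+T)e^{-T}$. So there is $b\in(0,e^{-T}]$ with $b(1-\ln b)=C$. On $[0,1]$ we have $b\le u'\le1$, and $u(1)=C$. Therefore $u(t)\ge bt$ and $u(t)\ge C-(1-t)$.

Suppose some $t_a$, say $t_1$, is at least $1-b$. Then the left side of (2) is at least
$$(1-t_1)\Big(1-\sum_{a>1}t_a\Big)+C-(1-t_1)+b\sum_{a>1}t_a\ \ge\ C.$$

Otherwise, consider $u(t)+b\ln(1-t)$ on $[0,1-b]$. It is nonnegative at both endpoints. Its derivative has the sign of $ze^{-Tz}-b$, where $z=1-t$. Since $ze^{-Tz}$ is unimodal and is at least $b$ at $z=1$, the function first increases and then decreases, so it is nonnegative throughout. With $\pi=\prod_a(1-t_a)$, the left side of (2) is therefore at least $\pi-b\ln\pi\ge b-b\ln b=C$. □

Next we perturb $\psi_i$ in two ways. A very weak dependence of a bundle on a coordinate will not affect its utility at all. A noticeable dependence on another player's coordinate will be strictly unprofitable. The interpolation on a logarithmic scale is Vondrák's [16]. What we add is the simultaneous treatment of all the coordinates, and the inequalities in (b) and (c), which control demand queries.

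**Lemma 5** *For every $\zeta>0$ there are constants $0<\delta\le\delta_0$ and $\kappa>0$, and functions $\phi_1,\dots,\phi_n$ on $[0,1]^\Omega$, such that for all $i$, $l$ and $y$:*

*(a) $\phi_i$ is smooth submodular and $|\phi_i-\psi_i|\le\zeta$.*

*(b) If $d_l(y)\le\delta_0$, then $\phi_i(y)\le\phi_i(E_ly)$. Equality holds if $d_l(y)\le\delta$.*

*(c) If $l\ne i$ and $d_l(y)>\delta_0$, then for some $t\in[0,1]$,*
$$\phi_i(y)\le t\operatorname{avg}_a\phi_i(y^{l\to a})+(1-t)\,\phi_i(E_ly)-\kappa .$$

*Proof* Constants in $O(\cdot)$ depend only on $n$. We choose $\epsilon,\eta,\delta_0,\delta$ in this order, each sufficiently small.

*Construction.* Write $y=\sum_{J\subseteq[n]}y_J$ for the orthogonal decomposition with $y_J=\prod_{l\in J}(I-E_l)\prod_{l\notin J}E_l\,y$. The operator $E_l$ deletes the components with $l\in J$, so $d_l(y)^2=\sum_{J\ni l}\|y_J\|^2$.

Fix a smooth $\sigma$ with $0\le\sigma(s)\le s$, such that $\sigma(s)=0$ for $s\le1$ and $\sigma(s)=s$ for $s\ge2$. Let $h(z)=\delta^2\sigma(\|z\|^2/\delta^2)$ and
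$$D_l(y)=\sum_{J\ni l}h(y_J),\qquad P(y)=\sum_J2^{|J|}h(y_J).$$
For small $\delta$ we have $D_l\le d_l^2\le D_l+\delta_0^2$. Also $\nabla D_l=O(d_l)$, while $\nabla^2D_l$, $P$, $\nabla P$ and $\nabla^2P$ are $O(1)$.

Choose a smooth $\chi:[0,\infty)\to[0,1-\epsilon]$ such that
$$\chi=0\text{ on }[0,\delta_0^2],\qquad \chi=1-\epsilon\text{ on }[\eta,\infty),\qquad |s\chi'(s)|\le\eta,\quad |s^2\chi''(s)|\le\eta .$$
A slowly varying function of $\ln s$ does this when $\delta_0$ is small enough. Put $w_l(y)=\chi(D_l(y))$. For $w\in[0,1]^n$ let
$$G(y,w)=\sum_{J\subseteq[n]}\ \prod_{l\in J}(1-w_l)\prod_{l\notin J}w_l\ \cdot\psi_i\big((1-\epsilon)E_Jy\big).$$
Finally, let
$$\Psi(y)=G(y,w(y)),\qquad \phi_i=\Psi-\sqrt\eta\,P.$$

*Derivative estimates.* By symmetry, the gradient of $y\mapsto\psi_i((1-\epsilon)E_Jy)$ at a point fixed by $E_l$ is itself fixed by $E_l$. So the polynomial $\psi_i((1-\epsilon)E_Jy)-\psi_i((1-\epsilon)E_JE_ly)$ vanishes, together with its gradient, wherever $d_l(y)=0$. The derivative $\partial_{w_l}G$ is a convex combination of these polynomials. Hence
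$$\partial_{w_l}G=O(d_l^2),\qquad\nabla_y\partial_{w_l}G=O(d_l),\qquad\partial_{w_l}\partial_{w_r}G=O(\min\{d_l^2,d_r^2\}).\tag{3}$$

The derivatives of $w_l$ vanish unless $D_l\ge\delta_0^2$, and in that case $d_l^2\le2D_l$. So $\nabla w_l=O(\eta/d_l)$ and $\nabla^2w_l=O(\eta/d_l^2)$. The chain rule now gives:

(∗) At any point, the gradient and Hessian of $\Psi$ are within $O(\eta)$ of those of $G(\cdot,w)$, with $w$ frozen at its value at that point. The same holds if some of the functions $w_l$ are replaced by constants in $[0,1]$.

*Proof of (a).* For frozen $w$, the function $G(\cdot,w)$ is a convex combination of smooth submodular functions. The term $J=[n]$ has weight at least $\epsilon^n$ and equals $1-(1-(1-\epsilon)\operatorname{avg}y)^n$. So all first derivatives of $G(\cdot,w)$ are at least $c$, and all second derivatives are at most $-c$, for some $c=c(n,\epsilon)>0$. By (∗), $\phi_i$ is smooth submodular when $\eta$ is small.

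For each $l$, either $1-w_l=\epsilon$ or $d_l^2\le2\eta$. So (3) gives $|\phi_i-\psi_i|=O(\epsilon+\sqrt\eta)$, which is at most $\zeta$.

*Proof of (b).* Let $y'=E_ly$. Here $w_l(y)=w_l(y')=0$, so $\Psi(y)=G(y',w(y))$. For $r\ne l$ we have $0\le D_r(y)-D_r(y')\le D_l(y)$. Therefore
$$|w_r(y)-w_r(y')|\,d_r(y')^2\le\frac{\eta\, D_l(y)\,d_r(y')^2}{\max\{D_r(y'),\delta_0^2\}}\le2\eta D_l(y).$$
By (3), $\Psi(y)=\Psi(y')+O(\eta)D_l(y)$. Since $P(y)\ge P(y')+D_l(y)$, the inequality follows. If $d_l(y)\le\delta$, then $D_l(y)=0$ and $P(y)=P(y')$, which gives equality.

*Proof of (c).* We first work in the limit $\delta=0$, where $h(z)=\|z\|^2$ and $w_r=\chi(d_r^2)$. Write $s=d_l(y)$, $y^a=y^{l\to a}$, $y'=E_ly$ and $t=w_l(y)$. For a function $f$, let
$$\mathcal D f=f(y)-t\operatorname{avg}_af(y^a)-(1-t)f(y').$$

For $J\not\ni l$ we have $\operatorname{avg}_a\|(y^a)_J\|^2=\|y_J\|^2+\|y_{J\cup\{l\}}\|^2$, and the other components of $y^a$ vanish. So both $\operatorname{avg}_aP(y^a)$ and $P(y')$ are at most $P(y)-s^2$. Thus $\mathcal DP\ge s^2$.

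We claim that $\mathcal D\Psi=O(\eta s^2)$. At $y^a$ and $y'$ the value of $G$ does not depend on $w_l$. Together with (1), this gives
$$\mathcal D\,G(\cdot,w)=0\qquad\text{for every constant vector }w\text{ with }w_l=t.\tag{4}$$

The points $y$ and $y^a$ lie in the convex set $\mathcal B=\{z\in[0,1]^\Omega:\|z-y'\|\le\sqrt n\,s\}$. Call $r$ *far* if $d_r(y')\ge2\sqrt n\,s$. Note that $l$ is not far. Define $\hat w_r(z)=w_r(z)$ for far $r$, and $\hat w_r(z)=w_r(y)$ for all other $r$.

Suppose $r\ne l$ is not far, and $z$ is $y'$ or some $y^a$. Then $d_r(y)=O(s)$ and $d_r(z)^2\le n\,d_r(y)^2$. Since $|x\ln x|$ is bounded on $[0,n]$,
$$|w_r(z)-w_r(y)|\,d_r(z)^2\le\eta\,d_r(z)^2\,\Big|\ln\frac{d_r(z)^2}{d_r(y)^2}\Big|=O(\eta s^2).$$
(If $d_r(z)=0$, the left side is $0$.) By (3), $\Psi(z)=G(z,\hat w(z))+O(\eta s^2)$ at these points. At $z=y$ this holds with no error.

Now let $R(z)=G(z,\hat w(z))-G(z,\hat w(y'))$. For far $r$ and $z\in\mathcal B$, the ratio $d_r(z)/d_r(y')$ lies in $[1/2,3/2]$. So $\hat w(z)-\hat w(y')=O(\eta)$, and (∗) gives $\nabla^2R=O(\eta)$ on $\mathcal B$.

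Expand $R$ around $y'$, where it vanishes. The linear term is zero at $y$, because $\nabla R(y')$ is fixed by $E_l$, again by symmetry. The linear term averages to zero over the $y^a$, because their mean is $y'$. Hence $\mathcal DR=O(\eta s^2)$. Applying (4) to $w=\hat w(y')$ proves the claim.

So for small $\eta$, in the limit $\delta=0$, we have $\mathcal D\phi_i\le-\sqrt\eta\,\delta_0^2/2$. As $\delta\to0$, the function $\phi_i$ converges uniformly to this limit. Thus (c) holds with $\kappa=\sqrt\eta\,\delta_0^2/4$ for all small $\delta>0$. □

We can now define the instance. There are $m=Ln^n$ goods. A map $\tau:M\to\Omega$ is drawn uniformly among those whose classes $\tau^{-1}(\omega)$ all have size $L$. Player $i$ has utility $v_i(S)=\phi_i(y[S])$. By (a), $OPT\ge(1-\zeta)n$.

We compare the real run of a deterministic algorithm with a simulated run. Let $A$ be the set of players who have received a demand query so far, counting the current query, and let $U=N\setminus A$. The simulation answers queries using
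$$v_i^U(S)=\phi_i(E_U\,y[S]).$$
These functions are determined by $\tau_A$, the list of the $A$-coordinates of all the goods.

Let $\Lambda>0$ bound the partial derivatives of all the $\phi_i$. Fix $\xi\in(0,\delta]$ with $5\Lambda n^n\xi<\kappa$, and assume $L\ge1/\xi$. Call $S$ *balanced* if $y[S]$ and $E_Uy[S]$ differ by at most $\xi$ in every entry.

**Lemma 6** *If $S$ is balanced, then $v_i(S)=v_i^U(S)$ for all $i$. Consider also a demand query to $i\in A$ at prices $p$, with simulated answer $S^*$. If $S^*$ and all the sets $M_\theta=\{j:p_j\le\theta\}$ are balanced, then the real answer is $S^*$.*

*Proof* A balanced set has $d_l(y[S])\le\delta$ for all $l\in U$. Averaging out a coordinate does not increase any $d_l$. So the first statement follows by applying (b) to each $l\in U$ in turn.

For the second, we first show that every real maximizer $S$ has $d_l(y[S])\le\delta_0$ for all $l\in U$. No maximizer contains a good priced above $\Lambda/L$. For this step we may therefore cap the prices at $2\Lambda/L$, which leaves the maximizers unchanged.

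When $tL$ is an integer, the cheapest $tL$ goods of class $\omega$ cost
$$L\int_0^{2\Lambda/L}\big(t-y[M_\theta](\omega)\big)^+d\theta .$$
Let $C_\omega(t)$ be the same expression with $E_Uy[M_\theta]$ in place of $y[M_\theta]$. The two differ by at most $2\Lambda\xi$. Put
$$C(y)=\sum_\omega C_\omega(y(\omega)),\qquad \Pi=\phi_i-C,\qquad \Pi^*=\max_{y\in[0,1]^\Omega}\Pi(y).$$
The profit of any $S$ is at most $\Pi(y[S])+2\Lambda n^n\xi$. Rounding a maximizer of $\Pi$ down to multiples of $1/L$ gives a set with profit at least $\Pi^*-3\Lambda n^n\xi$. So every real maximizer satisfies $\Pi(y[S])>\Pi^*-\kappa$.

Let $l\in U$, so that $l\ne i$. Each $C_\omega$ is convex and does not depend on $\omega_l$. Hence $C(y)=\operatorname{avg}_aC(y^{l\to a})\ge C(E_ly)$. By (c), $d_l(y)>\delta_0$ implies $\Pi(y)\le\Pi^*-\kappa$. This completes the first step.

Now (b) gives $v_i(S)\le v_i^U(S)$ for every real maximizer $S$. At the original prices,
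$$v_i(S)-p(S)\le v_i^U(S)-p(S)\le v_i^U(S^*)-p(S^*)=v_i(S^*)-p(S^*).$$
Equality must hold throughout. So $S^*$ is a real maximizer, and every real maximizer is a simulated one. Since $S^*$ is the first simulated maximizer, it is the first real one. □

**Theorem 7** *Let $n\ge2$ and $\gamma=q/n\le2/5$. Suppose an algorithm makes $2^{o(m)}$ value and demand queries, and directs its demand queries to at most $q$ players, chosen adaptively. Then its ratio is at most*
$$H(\gamma)+\frac2n\ \le\ 1-\frac1e+\Big(\frac3e-1\Big)\gamma+\frac{\gamma^2}3+\frac2n .$$

*Proof* At any moment of the simulated run, the history is determined by $\tau_A$. Given $\tau_A$, each class is a uniformly random $L$-subset of the goods with the appropriate $A$-coordinates. By Proposition 1, a set determined by $\tau_A$ is unbalanced with probability at most $2n^ne^{-2\xi^2L}$.

Each query involves at most $m+2$ such sets, and the output involves $n$. So with probability $1-o(1)$ they are all balanced. By Lemma 6, the two runs then coincide, and the welfare is $\sum_i\phi_i(E_Uy[S_i])$.

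Enlarge $A$ to size $q$ if necessary. By Lemma 4 and (a), this welfare is at most $nH(\gamma)+1+n\zeta$. Taking $\zeta$ small gives the first bound. The second follows from $e^{-1/\beta}\ge e^{-1}(1-\gamma/\beta)$ and $1-2/e<1/3$. □

## 5 An Algorithm with Ratio $1-1/e+(3/e-1)\gamma-2\gamma^2$

The algorithm computes a fractional allocation by a version of continuous greedy [2], and turns its gains into reserve prices. It then offers the goods to $q$ random players, updating the prices as in the greedy algorithm of Dobzinski, Nisan and Schapira [4]. Finally, it gives the fractional shares of these players to the others. The analysis uses the fact that large shares help continuous greedy, as in [10], and that a random order helps greedy allocation, as in [13].

Assume $1\le q\le n/10$. Let $F_i(x_i)=\mathbb E\,v_i(R_i)$, where $R_i$ contains each good $j$ independently with probability $x_{ij}$, and let $F(x)=\sum_iF_i(x_i)$. Put
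$$\mu_{ij}(x)=\mathbb E\,v_i(j\mid R_i)=(1-x_{ij})\,\partial_jF_i(x_i).$$
Both $\mu_{ij}$ and $\partial_jF_i$ are nonincreasing in $x$. We assume for now that they can be computed exactly.

In this section $\delta=1/K$ for a large integer $K$. A *step on good $j$* among a set of players adds $\delta$ to $x_{ij}$, for a player $i$ in the set with the largest $\mu_{ij}$. Its *gain* is the resulting increase in $F$.

**Phase 1.** Start from $x=0$. In each of $K$ rounds, make one step on every good, among all the players. Let $c_{ij}$ be the total gain of the steps that increased $x_{ij}$, and let $c_j=\sum_ic_{ij}$.

**Phase 2.** Start from the prices $p_j=c_j$. Draw $q$ distinct players uniformly at random, one after another, and ask each a demand query at the current prices. If player $i$ answers $D$, reset $p_j$ to $v_i(j\mid D\cap[j-1])$ for every $j\in D$. Let $A$ be the set of queried players, $B=N\setminus A$, and $Z$ the set of goods that were ever demanded. Give each good of $Z$ to the last player who demanded it.

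**Phase 3.** Let $f_j=\sum_{i\in A}x_{ij}$ be the freed share of good $j$. For $s=K,K-1,\dots,1$, make one step among $B$ on each $j\notin Z$ with $f_j\ge s\delta$. Then give each $j\notin Z$, independently, to player $i\in B$ with probability $x_{ij}$.

In the analysis, $x$ denotes the vector at the end of Phase 1, so $\sum_ix_{ij}=1$. Normalize $OPT=1$. Fix an optimal partition $(O_1,\dots,O_n)$, and let $i(j)$ be the owner of good $j$ in it. Let $\Gamma=1-F(x)\ge0$.

For $j\in O_i$, consider the number $\mathbb E\,v_i\big(j\mid R_i\cup(O_i\cap[j-1])\big)$. These numbers sum to at least $\Gamma$. Scale them down to numbers $o_j$ that sum to exactly $\Gamma$. By submodularity,
$$o_j\le\mu_{i(j)j}(x),\qquad \mathbb E\,v_i(R_i\cup Q)\ge F_i(x_i)+o(Q)\quad\text{for }Q\subseteq O_i.\tag{5}$$
Let $V_j=\sum_ix_{ij}^2$ and $Y=\sum_jo_jV_j$. A large $V_j$ makes $f_j$ fluctuate, which hurts Phase 3. The next lemma shows that Phase 1 compensates for this.

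**Lemma 8** *We have $c_{ij}\ge x_{ij}o_j$ for all $i$ and $j$, and $\Gamma\le(1-Y/2)/e+O(\delta)$.*

*Proof* Consider a step on $j$ that chooses a player $i$ whose current share is $z$. At that moment $\mu_{ij}\ge o_j$, by (5) and the greedy rule. So the gain is
$$\frac{\delta\mu_{ij}}{1-z}\ge\delta\mu_{ij}+\delta zo_j .$$
In particular it is at least $\delta o_j$, which proves the first statement.

Let $\Gamma_t$ be the value of $1-F$ after round $t$. At the end of that round, $\sum_j\mu_{i(j)j}\ge\Gamma_t$ by submodularity. So the terms $\delta\mu_{ij}$ of the round sum to at least $\delta\Gamma_t$. Let $X_t$ be the sum of the terms $\delta zo_j$ of the round. Then $(1+\delta)\Gamma_t\le\Gamma_{t-1}-X_t$, and hence
$$\Gamma\le(1+\delta)^{-K}\Big(1-\sum_tX_t\Big).$$
Finally, $\sum_tX_t=\sum_jo_j\sum_ix_{ij}(x_{ij}-\delta)/2\ge(Y-\delta)/2$. □

Let $\Delta_t$ be the total change in the prices after $t$ demand queries.

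**Lemma 9** *The welfare of $A$ is at least $c(Z)+\Delta_q$, and $\mathbb E\,\Delta_q\ge\Gamma\beta\ln(1/\beta)$.*

*Proof* If $D$ is demanded and $j\in D$, then $v_i(j\mid D\cap[j-1])\ge v_i(j\mid D\setminus\{j\})\ge p_j$. So prices never fall. By submodularity, the goods a player keeps are worth at least their final prices to him. This proves the first statement.

Each query raises the total price by the profit of the queried player $i$, which is at least
$$v_i(O_i)-c(O_i)-(p-c)(O_i).$$
The vector $c$ is fixed before the players are drawn, and $c(M)=F(x)$. So $v_i(O_i)-c(O_i)$ has expectation $\Gamma/n$. Given the first $t$ queries, the next player is uniform among $n-t$ players whose sets $O_i$ are disjoint. So the last term has conditional expectation at most $\Delta_t/(n-t)$. Therefore
$$\frac{\mathbb E\,\Delta_{t+1}}{n-t-1}\ge\frac{\mathbb E\,\Delta_t}{n-t}+\frac{\Gamma}{n(n-t-1)} .$$
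Summing over $t$ gives $\mathbb E\,\Delta_q\ge\Gamma\beta\sum_{k=n-q}^{n-1}1/k\ge\Gamma\beta\ln(1/\beta)$. □

Let $r_j=o_j(f_j-f_j^2/2)$ if $i(j)\in B$, and $r_j=0$ otherwise.

**Lemma 10** *Given the outcome of Phase 2, the expected welfare of $B$ is at least*
$$\sum_{j\notin Z}\Big(\sum_{i\in B}c_{ij}+r_j\Big)-\delta .$$

*Proof* Let $g_s$ be the total gain of Phase 3 up to the end of the round with index $s$, and let $g_{K+1}=0$. Replay only the steps, from both phases, that involve a player of $B$ and a good outside $Z$. By submodularity, each gains at least as much as it did originally. So the expected welfare of $B$ is at least $\sum_{j\notin Z}\sum_{i\in B}c_{ij}+g_1$.

Let $Q_s=\{j\notin Z: i(j)\in B,\ f_j\ge s\delta\}$, and let $x'$ be the vector after round $s$. For $i\in B$, submodularity, monotonicity and (5) give
$$\sum_{j\in Q_s\cap O_i}\mu_{ij}(x')\ge o(Q_s\cap O_i)-\big(F_i(x'_i)-F_i(x_i)\big).$$
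Hence $g_s-g_{s+1}\ge\delta\,(o(Q_s)-g_s)$. Unrolling this recurrence,
$$g_1\ge\sum_{s=1}^K\delta(1+\delta)^{-s}o(Q_s)\ge\sum_{s=1}^K\delta(1-s\delta)\,o(Q_s)\ge\sum_{j\notin Z}r_j-\delta.\qquad\square$$

**Theorem 11** *Let $1\le q\le n/10$ and $\gamma=q/n$. There is a randomized polynomial time algorithm that uses value queries, asks one demand query to each of $q$ players, and has ratio at least $1-1/e+(3/e-1)\gamma-2\gamma^2$.*

*Proof* By Lemma 8, $c_j\ge\sum_{i\in B}c_{ij}+f_jo_j\ge\sum_{i\in B}c_{ij}+r_j$. We apply this to the goods of $Z$ and combine Lemmas 9 and 10. The set $Z$ drops out, and the expected welfare $W$ satisfies
$$W\ge\beta(1-\Gamma)+\Gamma\beta\ln(1/\beta)+\sum_j\mathbb E\,r_j-\delta .$$

To bound $\mathbb E\,r_j$, condition on $i(j)\in B$. Delete each member of $A$ independently with probability $1/n$, which can only decrease $f_j-f_j^2/2$. Now each player other than $i(j)$ lies in $A$ with probability $\gamma$, and each pair does so with probability at most $\gamma^2$. Hence
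$$\mathbb E\,r_j\ge\beta o_j\Big(\gamma(1-x_{i(j)j})-\frac{\gamma^2+\gamma V_j}2\Big).$$

We use $\gamma x_{i(j)j}\le\frac52\gamma^2+\frac1{10}V_j$, $\ \gamma\le\frac1{10}$ and $\ln(1/\beta)\ge\gamma+\gamma^2/2$. With $k=1-2\gamma+\frac52\gamma^2$, these give
$$W\ge\beta\Big(1-k\Gamma-\frac3{20}Y\Big)-\delta .$$
Since $k\ge0.825$, we have $k/(2e)>3/20$. So by Lemma 8,
$$W\ge\beta\Big(1-\frac ke\Big)-O(\delta)\ge1-\frac1e+\Big(\frac3e-1\Big)\gamma-\frac{9}{2e}\gamma^2-O(\delta).$$

Here $9/(2e)<1.7$ and $\gamma\ge1/n$. Taking $K$ to be a large constant times $n^2$ leaves a slack of $\gamma^2/5$.

It remains to remove the assumption of exact computation. Every marginal utility is at most $OPT$. So polynomially many samples estimate all the required quantities, with high probability, to within any inverse polynomial fraction of $OPT$. There are at most $2mK$ steps, and the errors enter the inequalities above additively. The slack absorbs them. □

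## 6 The Configuration LP with $O(n)$ Demand Queries

A solution of the configuration LP gives each player a distribution over bundles, so that every good is used with total probability at most $1$. Its value is the sum of the expected utilities. We find one by an auction in the style of [3], with price increments set by a sampled greedy pass as in [9]. Fix $0<\epsilon<1/4$.

Start with empty sets $R_i$ and scan the goods. For good $j$, let $a_j=\max_iv_i(j\mid R_i)$, and with probability $\epsilon$ add $j$ to the set of a maximizing player. Let $R=\bigcup_iR_i$. We have $\sum_{j\in R}a_j=\sum_iv_i(R_i)\le OPT$, and $R$ contains each good independently with probability $\epsilon$. Hence
$$\mathbb E\,a(M)\le OPT/\epsilon,\qquad\mathbb E\sum_iv_i(O_i\setminus R)\ge(1-\epsilon)OPT.\tag{6}$$

Let $v_i'(S)=v_i(S\cup R_i)-v_i(R_i)$ for $S\subseteq M\setminus R$. A demand query to $v'_i$ is a demand query to $v_i$ in which $R_i$ is free and the rest of $R$ is prohibitively priced. Every marginal utility of $j$ under $v'_i$ is at most $a_j$, so goods with $a_j=0$ can be withheld.

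Each remaining good has a counter $k_j$, initially $0$, and the price $\epsilon^2a_jk_j$. We make $T=\lceil\epsilon^{-3}\rceil$ passes. In a pass, each player in turn answers a demand query for $v'_i$, and the counters of the goods he demands go up by one. At the end of the pass, every positive counter goes down by one.

**Theorem 12** *With $\lceil\epsilon^{-3}\rceil$ demand queries per player and polynomially many value queries, one can compute a solution of the configuration LP of expected value at least $(1-4\epsilon)OPT$.*

*Proof* Give each of the $T$ answers of player $i$, united with $R_i$, the probability $1/((1+2\epsilon)T)$. Give the remaining probability to $R_i$.

A good priced above $a_j$ is never demanded, so $k_j\le\epsilon^{-2}+1$ at all times. Each good is therefore demanded at most $T+\epsilon^{-2}+1\le(1+2\epsilon)T$ times, and the solution is feasible.

Let $P_t$ be the sum of the prices in pass $t$, just before the counters go down. Prices only rise within a pass, so the profits in pass $t$ total at least $\sum_iv_i'(O_i\setminus R)-P_t$. Each decrement of a counter from $k$ to $k-1$ can be matched with a distinct earlier purchase of that good at the price $\epsilon^2a_j(k-1)$. So the prices paid total at least $\sum_t(P_t-\epsilon^2a(M))$.

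Adding profits and payments, the answers have total $v'$-utility at least $T\big(\sum_iv'_i(O_i\setminus R)-\epsilon^2a(M)\big)$. The solution thus has value at least
$$\frac{\sum_iv_i(O_i\setminus R)-\epsilon^2a(M)}{1+2\epsilon},$$
and (6) completes the proof. □

## 7 Conclusion and Open Problems

For large $n$, a budget of $\gamma n$ demand queries raises the optimal ratio above $1-1/e$ by $(3/e-1)\gamma+O(\gamma^2)$. To this order, it makes no difference whether the queried players answer one demand query or subexponentially many.

Our two bounds differ in the second-order term, and the exact trade-off remains open. For identical utilities, the gain lies between $\Omega(\gamma)$ and $O(\sqrt{\gamma\ln(1/\gamma)})$. It would be interesting to know whether the answer of one player can be made to serve many players in that case, as it does in the instances of [12].
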